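# Odd cycles make decentralized stochastic gradient descent robust to arbitrarily long outages

Claude

*Autonomous unpublished manuscript*

*Keywords:* Decentralized learning; Stochastic gradient descent; Unstable networks; Bipartite graphs

## ABSTRACT

A simple way to keep decentralized training running through an outage is to reuse the last model that the offline worker published. Non-convex analyses treat this as a bounded delay and restrict the learning rate accordingly. We ask which networks need the bound. For symmetric weights, and workers that stop sending but keep receiving, they are exactly the bipartite ones. On a graph with an odd cycle, one range of learning rates works for all outage lengths, bounded or not. After $E$ epochs, in each of which every worker publishes at least once, the squared fixed-point residual with exact gradients is $O(1/E)$ on average. With stochastic gradients and $n$ workers, the leading term of the rate is $O(1/\sqrt{nE})$. On a bipartite graph, outages of length $O(\log(1/\gamma))$ can make the method oscillate forever, however small the learning rate $\gamma$ is. A change at one worker, with no extra communication, removes this failure.

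## 1. Introduction

In decentralized learning, $n$ workers minimize

$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d,$$

by alternating local gradient steps with averaging among neighbors. Zheng et al. [1] proposed RDSGD for networks in which workers go offline. Each worker stores the last model received from each neighbor and averages these copies with its own current model.

The analysis in [1] assumes that outages last at most $\tau$ rounds. It also replaces the algorithm by a recursion, Eq. (3) there, in which gradients are stale but averaging is current. The graph then matters only through its spectral gap.

The actual algorithm can behave differently. Take an even ring, as in the experiments of [1], and silence all workers at once. The even workers drift to the stored models of the odd workers, and conversely. At reconnection the two sides have nearly exchanged their models instead of averaging them. This suggests a question: **is this exchange the only way in which long outages can prevent convergence?** We show that it is, even for non-convex objectives and arbitrary outage patterns.

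**Table 1.** Results for methods that average stale models. The first three rows cover general delays, a wider fault model than ours.

| Work | Non-convex | Unbounded staleness | Admissible parameters free of $\tau$ | Guarantee |
|---|---|---|---|---|
| Wu et al. [4] | ✗ | if strongly convex | ✓ | convergence to fixed points |
| Zhou and Pu [5] | ✓ | ✗ | ✗ | $O(K^{-1/3})$ in $K$ updates |
| Kungurtsev et al. [6] | ✓ | ✗ | ✗ | sublinear, with gradient tracking |
| **Theorem 1** | ✓ | ✓ | ✓ | $O(1/E)$, exact gradients |
| **Theorem 2** | ✓ | ✓ | ✓ | $O(1/\sqrt{nE})$ |

**Main Contributions:**

- On every non-bipartite graph, we prove that RDSGD with exact gradients has vanishing fixed-point residual under arbitrary finite outages. We assume neither convexity nor similarity of the local objectives.
- On the same graphs, we prove linear speedup for stochastic gradients and heterogeneous data. The constants are polynomial in the network parameters and do not involve outage lengths.
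- On bipartite graphs we construct permanent oscillations. The construction also works on every graph if links may fail in both directions. Hence an analysis that treats outages as arbitrary delays cannot give the first two results.

**Road Map:** Section 2 reviews earlier work and Section 3 gives the model. Sections 4 and 5 treat exact and stochastic gradients. Section 6 proves the converse, and Section 7 concludes.

## 2. Related work

**Decentralized training** Linear speedup for decentralized SGD was proved in [2] and extended to changing graphs and local steps in [3]. The asynchronous framework [7] and the overlapping method [8] use communication steps designed to preserve the network average. Averaging with stored copies does not preserve it.

**Training with stale models** The closest result is that of Wu et al. [4], who obtain delay-free learning rates for convex objectives and allow unbounded delays under strong convexity. For non-convex objectives, Zhou and Pu [5] damp the mixing weights according to the delay bound. Gradient tracking [6] also needs that bound. Wang et al. [9] discount stale models during outages and bound the error of each aggregation, leaving convergence of training open.

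**Sources of the techniques** Stability conditions involving the smallest eigenvalue, and the energy argument behind them, appear in work on symmetric neural networks [10,11]. That argument essentially gives the case $D=0$ of Lemma 2. Penalized objectives are standard Lyapunov functions for decentralized gradient descent [12]. Our additions are a squared $\ell_1$ term that accounts for unpublished progress, and an epoch estimate that does not depend on the epoch's length. Section 5 also uses influence weights as in [13], a potential related to the collision potential of [14], and a Poisson-equation correction as in [15].

## 3. Preliminaries

Let $\mathcal G$ be a connected graph on $n\ge2$ workers. The mixing matrix $W$ is symmetric and stochastic, and its positive off-diagonal entries are the edges of $\mathcal G$. Put $\mathcal L=I-W$. For $z=(z_1,\dots,z_n)$ with $z_i\in\mathbb R^d$, write $\|z\|^2=\sum_i\|z_i\|^2$ and $\|z\|_1=\sum_i\|z_i\|$. Matrices act on the worker index.

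**Worker Outages** In round $k$, the workers in a set $S_k$ publish their models to all their neighbors. The others send nothing, but continue to compute and receive. Thus, as in the formal model of [1], all neighbors of $j$ hold the same copy $\hat x_j$.

**Assumption 1** (*Finite outages*). Every worker belongs to infinitely many sets $S_k$.

Let $t_0=0$, and let $t_{e+1}$ be the least $t$ such that every worker publishes during rounds $t_e,\dots,t-1$. *Epoch* $e$ is $\mathcal K_e=\{t_e,\dots,t_{e+1}-1\}$. By minimality, some worker publishes in this epoch only in its last round. We call it the *last worker* of the epoch. If outages last at most $\tau$ rounds, epochs have at most $\tau+1$ rounds.

We split $W=D+B$, where $D=\operatorname{diag}(a_1,\dots,a_n)$ and $0\le a_i\le W_{ii}$. The matrix $D$ weights current models and $B$ weights published ones. **RDSGD is the case $a_i=W_{ii}$.**

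**Table 2.** Network parameters.

| Notation | Description |
|---|---|
| $\alpha_i,\ \alpha$ | the row sum $1-a_i$ of $B$, and $\min_i\alpha_i>0$ |
| $\beta$ | the smallest eigenvalue of $I-D+B$ |
| $H$ | the largest expected hitting time of the Markov chain $W$ |

We have $H\ge1$, $\beta\le2$, and

$$z^\top(I-D+B)z=\tfrac12\sum_{i,j}B_{ij}(z_i+z_j)^2 .$$

So $\beta>0$ exactly when $\mathcal G$ has an odd cycle or some $B_{ii}$ is positive. For RDSGD, $\beta>0$ means that $\mathcal G$ is not bipartite.

## 4. Outage-robust decentralized gradient descent

### 4.1. Algorithm

**Algorithm 1** (RDSGD [1] when $a_i=W_{ii}$). Set $y_i^{-1}=\hat x_i^{-1}=x_0$ for all $i$. In round $k\ge0$, compute

$$x^k=Dy^{k-1}+B\hat x^{k-1},\qquad y^k=x^k-\gamma g^k,\qquad
\hat x_j^k=\begin{cases}y_j^k,&j\in S_k,\\ \hat x_j^{k-1},&j\notin S_k.\end{cases}\tag{1}$$

In this section $g_i^k=\nabla f_i(x_i^k)$.

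### 4.2. Theoretical results

**Assumption 2.** Each $f_i$ is bounded below and has an $L$-Lipschitz gradient.

Define

$$\bar\Delta=\frac1n\sum_i\big(f_i(x_0)-\inf f_i\big),\qquad R_k=\frac{\|x^k-W(x^k-\gamma g^k)\|_1}{\gamma n}.$$

The residual $R_k$ vanishes exactly at fixed points of the method without outages. It also bounds $\|\frac1n\sum_i\nabla f_i(x_i^k)\|$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\beta>0$, and suppose*

$$\gamma L\le\frac{\alpha^4\beta}{250\,nH}.\tag{2}$$

*Then, for every outage schedule,*

$$\sum_{e=0}^\infty\ \max_{k\in\mathcal K_e}R_k^2\le\frac{550\,\bar\Delta}{\alpha^2\beta\gamma}.$$

- **No outage bound.** We get $R_k\to0$, so every accumulation point is a fixed point of the method without outages. The schedule may depend on the iterates.
- **A repair for bipartite graphs.** Let one worker with $W_{ii}>0$ use its own last published model in place of its current one, so that $a_i=0$. Then $\beta>0$. This changes nothing on a stable network.

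### 4.3. Analysis with exact gradients

For $z\in\mathbb R^n$, let $\operatorname{osc}z=\max_i z_i-\min_i z_i$. Let $h^j$ be the vector of expected hitting times of $j$, with $h^j_j=0$.

**Lemma 1.** *We have $\mathcal Lh^j=\mathbf 1-n\mathbf e_j$, and*

$$\operatorname{osc}z\le\frac Hn\|\mathcal Lz\|_1,\qquad \frac1{\alpha_i}\le\frac1{1-W_{ii}}\le\frac{2H}n .$$

**Proof.** Conditioning on the first step gives $(\mathcal Lh^j)_i=1$ for $i\ne j$, and the entries of $\mathcal Lh^j$ sum to zero. Hence $n(z_i-z_j)=(h^j-h^i)^\top\mathcal Lz\le H\|\mathcal Lz\|_1$. Take $z=\mathbf e_i$ for the last claim. □

Lemmas 2–4 allow an arbitrary initial state $(y^{-1},\hat x^{-1})$. Put $\varepsilon=\gamma L$ and assume (2). Then $\varepsilon H\le1/250$, $\varepsilon\le\alpha/250$ and $\varepsilon\le\beta/500$. Define

$$v^k=y^k-y^{k-1},\quad u^k=y^{k-1}-\hat x^{k-1},\quad r^k=u^k+v^k,\quad \delta^k=\hat x^k-\hat x^{k-1}.$$

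The pair $(\delta_j^k,u_j^{k+1})$ equals $(r_j^k,0)$ if $j\in S_k$ and $(0,r_j^k)$ otherwise. Also,

$$s^k:=x^{k+1}-x^k=Dv^k+B\delta^k,\qquad \|v_j^{k+1}\|\le(1+\varepsilon)\|s_j^k\|.\tag{3}$$

We measure current and unpublished movement by

$$N_k=\sum_j\big(\|v_j^k\|+\alpha_j\|u_j^k\|\big),\qquad N_k'=\sum_j\big(a_j\|v_j^k\|+\alpha_j\|r_j^k\|\big).$$

Column $j$ of $B$ sums to $\alpha_j$, so (3) and the triangle inequality give

$$N_k'\le N_k,\qquad N_{k+1}\le N_k'+\varepsilon\|s^k\|_1.\tag{4}$$

Finally, let

$$\tilde f_i(y)=\max_x\Big\{f_i(x)-\frac{\|x-y\|^2}{2\gamma}\Big\},\qquad \Phi(z)=\frac12\langle z,\mathcal Lz\rangle+\gamma\sum_i\tilde f_i(z_i).$$

Since $\tilde f_i\ge f_i$, we have $\inf\Phi\ge\gamma\sum_i\inf f_i$. Our Lyapunov function is

$$V_k=\Phi(\hat x^{k-1})+\frac{N_k^2}{4\alpha^2}.$$

A publication can increase $\Phi$. The next lemma shows that any increase is paid for by cancellation between $u^k$ and $v^k$.

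**Lemma 2.** *For every $k\ge0$,*

$$V_k-V_{k+1}\ge\frac{\beta-\varepsilon}2\|\delta^k\|^2-\frac{\varepsilon}{2\alpha^2}N_{k+1}\|s^k\|_1 .$$

**Proof.** The maximand defining $\tilde f_i(y_i^k)$ is strongly concave and is stationary at $x_i^k$. Testing $\tilde f_i(y)$ at $x_i^k+y-y_i^k$ therefore gives

$$\tilde f_i(y)\ge\tilde f_i(y_i^k)+\langle g_i^k,y-y_i^k\rangle-\tfrac L2\|y-y_i^k\|^2 .$$

Drop the superscript $k$ on $u,v,r,\delta,s$. The vector $\delta$ is supported on $S_k$. For $j\in S_k$ we have $\hat x_j^k=y_j^k$, and so

$$(\mathcal L\hat x^k)_j+\gamma g_j^k=x_j^k-x_j^{k+1}=-s_j .$$

Expanding around $\hat x^k$ and using (3),

$$\begin{aligned}\Phi(\hat x^{k-1})-\Phi(\hat x^k)&\ge\langle s,\delta\rangle+\tfrac12\langle\delta,\mathcal L\delta\rangle-\tfrac\varepsilon2\|\delta\|^2\\
&=\langle Dv,\delta\rangle+\tfrac12\langle\delta,(I-D+B)\delta\rangle-\tfrac\varepsilon2\|\delta\|^2 .\end{aligned}$$

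It remains to control $\langle Dv,\delta\rangle$. Add the inequalities $\|u_j\|\|r_j\|\ge\|r_j\|^2-\langle v_j,r_j\rangle$ and $\|v_j\|\|r_j\|\ge-\langle v_j,r_j\rangle$ to get

$$-2\langle v_j,r_j\rangle\le\|r_j\|\big(\|u_j\|+\|v_j\|-\|r_j\|\big).$$

Now $\|r_j\|\le N_k'/\alpha$ and $\sum_j\alpha_j(\|u_j\|+\|v_j\|-\|r_j\|)=N_k-N_k'$. Thus

$$-\langle Dv,\delta\rangle\le\frac{N_k'(N_k-N_k')}{2\alpha^2}\le\frac{N_k^2-N_k'^2}{4\alpha^2}.$$

By (4), $N_{k+1}^2-N_k'^2\le2\varepsilon N_{k+1}\|s\|_1$. Combining these bounds proves the lemma. □

We must sum the error term over an epoch of unknown length. Let $k_j$ be the first round of $\mathcal K_e$ in which $j$ publishes, and set

$$J_e=\|v^{t_e}\|_1+\sum_j\alpha_j\|\delta_j^{k_j}\|,\qquad \eta_e=\varepsilon\sum_{k\in\mathcal K_e}\|s^k\|_1 .$$

**Lemma 3.** *We have $\eta_e\le5\varepsilon HJ_e$, and $N_k\le3J_e$ for $t_e\le k\le t_{e+1}$.*

**Proof.** Let $P_j=\sum_{k\in\mathcal K_e}\|v_j^k\|$ and $P_j'=\sum_{k=t_e}^{k_j}\|v_j^k\|$. At each later publication, $\delta_j$ is the sum of the increments $v_j$ since the previous one. Hence

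$$\sum_{k\in\mathcal K_e}\|\delta_j^k\|\le\|\delta_j^{k_j}\|+P_j-P_j'.\tag{5}$$

By (3), $\|v_i^{k+1}\|\le a_i\|v_i^k\|+\sum_jB_{ij}\|\delta_j^k\|+\varepsilon\|s_i^k\|$. Summing over the epoch gives, entrywise,

$$\mathcal LP+BP'\le\iota,\qquad \iota_i:=\|v_i^{t_e}\|+\sum_jB_{ij}\|\delta_j^{k_j}\|+\varepsilon\sum_{k\in\mathcal K_e}\|s_i^k\| .\tag{6}$$

The entries of $\iota$ sum to $J_e+\eta_e$. Summing (6) therefore yields

$$\sum_j\alpha_jP_j'\le J_e+\eta_e.\tag{7}$$

For the last worker $l$ we have $P_l=P_l'\le(J_e+\eta_e)/\alpha$. Take the inner product of (6) with $h^l\ge0$. Lemma 1 gives

$$\mathbf 1^\top P\le nP_l+H(J_e+\eta_e)\le3H(J_e+\eta_e).$$

By (3) and (5), $\eta_e\le\varepsilon(\mathbf 1^\top P+J_e)\le4\varepsilon HJ_e+3\varepsilon H\eta_e$. This proves the first claim.

Next, $\|u_j^{t_e}\|\le\|\delta_j^{k_j}\|+P_j'$, so (7) gives $N_{t_e}\le2J_e+\eta_e$. By (4), $N_k\le2J_e+2\eta_e\le3J_e$ in the stated range. □

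**Lemma 4.** *With $U=V_0-\inf\Phi$,*

$$\sum_{e\ge0}\max_{k\in\mathcal K_e}N_k^2\le\frac{540\,nU}{\alpha^2\beta}.$$

**Proof.** Fix $E$ and put $Z^2=\sum_{k<t_E}\|\delta^k\|^2$. By (3),

$$\|v^{k+1}\|_1\le(1-\alpha+\varepsilon)\|v^k\|_1+(1+\varepsilon)\sqrt n\,\|\delta^k\|.$$

Taking $\ell_2$ norms in $k$ gives $(\sum_{k<t_E}\|v^k\|_1^2)^{1/2}\le1.01(N_0+\sqrt nZ)/\alpha$. Since $J_e\le\|v^{t_e}\|_1+(n\sum_{k\in\mathcal K_e}\|\delta^k\|^2)^{1/2}$,

$$\sum_{e<E}J_e^2\le\frac{(1.01N_0+2.01\sqrt nZ)^2}{\alpha^2}\le\frac{6(N_0^2+nZ^2)}{\alpha^2}.\tag{8}$$

By Lemma 3, the error terms of Lemma 2 sum to at most $7.5\,\varepsilon HJ_e^2/\alpha^2$ in epoch $e$. Using (8) and (2),

$$0.499\,\beta Z^2\le U+\frac{0.18\,\beta}{n}(N_0^2+nZ^2).$$

As $N_0^2\le4U$ and $\beta\le n$, we get $Z^2\le6U/\beta$ and $N_0^2+nZ^2\le10nU/\beta$. Apply (8) and $N_k\le3J_e$, and let $E\to\infty$. □

**Proof of Theorem 1.** We have $x^k-Wy^k=-Dv^k-Br^k$, so $R_k\le N_k/(\gamma n)$. Smoothness gives

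$$\|\nabla f_i(x_0)\|^2\le2L\big(f_i(x_0)-\inf f_i\big),\qquad \tilde f_i(x_0)\le f_i(x_0)+\frac{\gamma\|\nabla f_i(x_0)\|^2}{2(1-\varepsilon)} .$$

Since $N_0=\gamma\sum_i\|\nabla f_i(x_0)\|$,

$$U\le\gamma n\bar\Delta\Big(\frac1{1-\varepsilon}+\frac{\varepsilon n}{2\alpha^2}\Big)\le1.01\,\gamma n\bar\Delta .$$

Lemma 4 completes the proof. □

## 5. Outage-robust decentralized SGD

We now run (1) with stochastic gradients.

**Assumption 3.** The schedule is fixed independently of the samples. Given the past, the $g_i^k$ are independent across workers, with means $\nabla f_i(x_i^k)$ and variances at most $\sigma^2$. Also, $\|\nabla f_i(x)-\nabla f(x)\|\le\zeta$ for all $i$ and $x$.

### 5.1. Theoretical results

Let $\Delta=f(x_0)-\inf f$ and $\bar x^k=\frac1n\sum_ix_i^k$. Define

$$T=\Big\lceil\frac{1620H}{\alpha^3\beta}\Big\rceil\lceil\log_2(12H)\rceil,\qquad \Gamma=20H^{3/2}T .$$

Let $\Psi_e$ be the largest of $\mathbb E\|\nabla f(\bar x^k)\|^2$ and $\mathbb E\|\nabla f(x_i^k)\|^2$ over all workers $i$ and all $k\in\mathcal K_e$.

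**Theorem 2.** *Let Assumptions 1–3 hold, with $\beta>0$ and $\gamma L\Gamma\le1/20$. For every $E\ge1$ there are weights $m_e\in[1,2H]$, depending only on $W,D,E$ and the schedule, such that, with $M=\sum_{e<E}m_e\ge E$,*

$$\frac1M\sum_{e<E}m_e\Psi_e\le\frac{5\Delta}{\gamma M}+\frac{9\gamma L\sigma^2}n+32\gamma^2L^2\Gamma^2(\sigma+\zeta)^2 .$$

Using $M\ge E$ and substituting a learning rate gives the following.

**Corollary 1.** *Let $\gamma$ be the least of $\frac1{20L\Gamma}$, $\big(\frac{n\Delta}{L\sigma^2E}\big)^{1/2}$ and $\big(\frac{\Delta}{L^2\Gamma^2(\sigma+\zeta)^2E}\big)^{1/3}$. Then*

$$\frac1M\sum_{e<E}m_e\Psi_e=O\left(\sigma\sqrt{\frac{L\Delta}{nE}}+\Big(\frac{L\Delta\Gamma(\sigma+\zeta)}E\Big)^{2/3}+\frac{L\Delta\Gamma}E\right).$$

- **Linear speedup.** On a stable network, $K$ rounds are $K$ epochs and the leading term is that of [2]. With outages of at most $\tau$ rounds, $E\ge\lfloor K/(\tau+1)\rfloor$.
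- **Epochs cannot be replaced by rounds.** Take $W=(\mathbf 1\mathbf 1^\top-I)/(n-1)$ with $n\ge3$, and simultaneous outages. The iterates $x^k$ then depend on only $nE$ stochastic gradients. In high dimension, reaching expected gradient norm $\epsilon$ requires $\Omega(L\Delta\sigma^2/\epsilon^4)$ stochastic gradients in the worst case [16]. This matches the leading term.

### 5.2. Analysis with stochastic gradients

**Lemma 5.** *Run (1) with scalar values and $g^k=0$, from any state at the start of an epoch. The range $\Omega$ of the $2n$ values $y_i,\hat x_i$ is at least halved after $T$ epochs.*

**Proof.** Use Section 4.3 with $f_i=0$ and $\varepsilon=0$. By (4), $N_k$ is non-increasing. The identity $\mathcal L\hat x^{k-1}=-v^k-(I-D)u^k$ gives $\|\mathcal L\hat x^{k-1}\|_1\le N_k$. Since $\langle z,\mathcal Lz\rangle\le\frac12\operatorname{osc}(z)\|\mathcal Lz\|_1$, Lemma 1 yields

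$$U\le\frac{HN_0^2}{4n}+\frac{N_0^2}{4\alpha^2}\le\frac{3HN_0^2}{4n\alpha}.$$

By Lemma 4, $\sum_eN_{t_e}^2\le405HN_0^2/(\alpha^3\beta)$. So $N$ halves within $\lceil1620H/(\alpha^3\beta)\rceil$ epochs, and the argument can be restarted. Finally, $N\le2n\Omega$ and $\Omega\le\operatorname{osc}\hat x+\|u\|_1\le3HN/n$. Thus $\lceil\log_2(12H)\rceil$ halvings of $N$ suffice. □

We trace the influence of each gradient with a backward walk on sites $(i,k)$. From $(i,k)$, the walk moves to $(i,k-1)$ with probability $a_i$. With probability $B_{ij}$ it moves to $(j,t)$, where $t$ is the last round before $k$ in which $j$ published, or $-1$ if there is none. It stops at time $-1$.

Whatever the schedule, the worker coordinate follows the Markov chain $W$. Unrolling (1) gives

$$x_i^k=x_0-\gamma\sum_{0\le t<k}\sum_j\Pr\big[\text{the walk from }(i,k)\text{ visits }(j,t)\big]\,g_j^t.\tag{9}$$

Start a *reference walk* at time $t_E-1$ from a uniformly chosen worker. Let $w_i^k$ be its probability of visiting $(i,k)$, and put $m_e=\sum_{k\in\mathcal K_e}\mathbf 1^\top w^k$.

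**Lemma 6.**

1. *Any walk makes at most $2H$ expected visits to an epoch. Moreover, $m_e\ge1$ for $e<E$.*
2. *$\sum_{0\le k<t_E}\|w^k\|^2\le2M/n$.*
3. *There are $c_e\in\mathbb R^n$ with $c_0=0$, $\mathbf 1^\top c_e=0$ and $\|c_e\|_1\le2H$ such that $\sum_{k\in\mathcal K_e}w^k=\frac{m_e}n\mathbf 1+c_{e+1}-c_e$.*

**Proof.** (1) A step into the last worker $l$ from another worker leaves the epoch. The expected time until such a step is at most $(1-W_{ll})^{-1}+H\le2H$. Every worker publishes in every epoch, so no step skips an epoch.

(2) Let $\rho^k$ be the law of the worker at the reference walk's first site with time less than $k$. Then

$$\rho^{t_E}=\mathbf 1/n,\qquad \rho^k=\rho^{k+1}-\mathcal Lw^k,\qquad 0\le w^k\le\rho^{k+1}.$$

Let $\mathcal L^+$ be the pseudoinverse and $Q_k=\langle\rho^k,\mathcal L^+\rho^k\rangle$. Since $\langle w^k,\mathcal Lw^k\rangle\le\|w^k\|^2$,

$$Q_k-Q_{k+1}=-2\langle\rho^{k+1},w^k\rangle+\tfrac2n\mathbf 1^\top w^k+\langle w^k,\mathcal Lw^k\rangle\le\tfrac2n\mathbf 1^\top w^k-\|w^k\|^2 .$$

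Sum over $k$, using $Q_0\ge0=Q_{t_E}$.

(3) Take $c_e=\mathcal L^+(\rho^{t_e}-\rho^0)$. The identity follows from the recursion for $\rho^k$. The entries of $c_e$ sum to zero, and $\operatorname{osc}c_e\le2H/n$ by Lemma 1. □

**Proof of Theorem 2.** Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. All such norms below are finite, by induction on the round. Define

$$z_e=x_0-\gamma\sum_{0\le k<t_e}\sum_iw_i^kg_i^k,\qquad \tilde z_e=z_e+\gamma\sum_ic_{e,i}\nabla f_i(z_e).$$

Both depend only on samples drawn before epoch $e$. Also $\tilde z_0=x_0$ and $\|\tilde z_e-z_e\|\le2\gamma H\zeta$. Put

$$A_e=\|\nabla f(\tilde z_e)\|_{L^2},\qquad G_e=\max_{i,\ k\in\mathcal K_e}\|g_i^k\|_{L^2}.$$

*Consensus error.* Let $e'<e$ and fix a set of sites with times below $t_{e'+1}$. Consider the probability that the walk from $(i,k)$ lands in this set when it first goes below $t_{e'+1}$. As a function of $(i,k)$, it solves the gradient-free recursion for $y_i^k$ from round $t_{e'+1}$ on, with initial values in $\{0,1\}$.

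By Lemma 5, the landing laws of two walks started at times at least $t_e$ differ by at most $2^{-\lfloor(e-e'-1)/T\rfloor}$ in total variation. By Lemma 6(1), their visit probabilities in epoch $e'$ differ in $\ell_1$ by at most

$$\lambda_{e-e'}:=4H\,2^{-\lfloor(e-e'-1)/T\rfloor}.$$

Set $\lambda_0=2H$. For $k\in\mathcal K_e$, (9) gives

$$\|x_i^k-z_e\|_{L^2}+2\gamma H\zeta\le Y_e:=2\gamma H\zeta+\gamma\sum_{e'\le e}\lambda_{e-e'}G_{e'}.\tag{10}$$

Consequently $G_e\le\sigma+\zeta+A_e+LY_e$ and $\Psi_e\le2A_e^2+2L^2Y_e^2$.

For a sequence $X$, let $|X|^2=\frac1M\sum_{e<E}m_eX_e^2$. We have $\sum_s\lambda_s\le10HT$ and $1\le m_e\le2H$. By Young's inequality, convolution with $\lambda$ has norm at most $10HT\sqrt{2H}$ for $|\cdot|$. Hence $|Y|\le\gamma\Gamma(\sigma+\zeta+|A|+L|Y|)$. With $\theta=\gamma L\Gamma\le1/20$, this gives

$$L^2|Y|^2\le3\theta^2\big((\sigma+\zeta)^2+|A|^2\big).\tag{11}$$

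*Descent.* By Lemma 6(3),

$$\tilde z_{e+1}=\tilde z_e-\gamma m_e\big(\nabla f(\tilde z_e)+b_e\big)-\gamma\nu_e,$$

where $\nu_e=\sum_{k\in\mathcal K_e}\sum_iw_i^k(g_i^k-\nabla f_i(x_i^k))$ and

$$\begin{aligned}b_e={}&\nabla f(z_e)-\nabla f(\tilde z_e)+\frac1{m_e}\sum_{k\in\mathcal K_e}\sum_iw_i^k\big(\nabla f_i(x_i^k)-\nabla f_i(z_e)\big)\\&-\frac1{m_e}\sum_ic_{e+1,i}\big(\nabla f_i(z_{e+1})-\nabla f_i(z_e)\big).\end{aligned}$$

By (10), the first line has $L^2$ norm at most $LY_e$. Since $\|z_{e+1}-z_e\|_{L^2}\le\gamma m_eG_e$, the second has norm at most $2\gamma LHG_e\le LY_e$.

The weights are deterministic. So $\nu_e$ has mean zero given the earlier epochs, and $\mathbb E\|\nu_e\|^2\le\sigma^2\sum_{k\in\mathcal K_e}\|w^k\|^2$. Smoothness and $\gamma Lm_e\le\frac12$ give

$$\mathbb Ef(\tilde z_{e+1})\le\mathbb Ef(\tilde z_e)-\frac{\gamma m_e}2\big(A_e^2-4L^2Y_e^2\big)+\gamma^2L\,\mathbb E\|\nu_e\|^2 .$$

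Summing and applying Lemma 6(2),

$$|A|^2\le\frac{2\Delta}{\gamma M}+\frac{4\gamma L\sigma^2}n+4L^2|Y|^2 .$$

Insert (11) and absorb the term $12\theta^2|A|^2\le0.03|A|^2$. The theorem follows from $\frac1M\sum_e m_e\Psi_e\le2|A|^2+2L^2|Y|^2$ and (11). □

## 6. Failure on bipartite networks

### 6.1. Setup

Split the workers into nonempty sets $\mathcal U$ and $\mathcal U^c$. Write $W=W_0+W_1$, where $W_1$ contains the entries across the cut. Suppose that links across the cut deliver only in certain *reconnection rounds*, and all other values are current. Then

$$x^{k+1}=W_0y^k+W_1\hat x^k,\tag{12}$$

where $\hat x^k$ is the value of $y$ at the latest reconnection.

If $\mathcal U,\mathcal U^c$ are the sides of a bipartite graph, (12) is exactly RDSGD with simultaneous worker outages. If $\mathcal U$ is a single worker in any graph, it describes a worker that can neither send nor receive while offline.

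We assume $W_0\ne0$. Otherwise $-1$ is an eigenvalue of $W$, which the spectral gap assumption of [1] excludes. In this section $c,C$ and implied constants depend only on $W$ and the cut.

### 6.2. Theoretical results

**Theorem 3.** *For every $0<\gamma\le c$ there are $f_i:\mathbb R^2\to\mathbb R$, whose values, gradients and smoothness constants are bounded by an absolute constant, and a schedule with outages of at most $C\log(1/\gamma)$ rounds, with the following property. Run (12) with exact gradients from $x_0=0$, and put $K_0=C\gamma^{-1}\log^2(1/\gamma)$. Then:*

1. *$\frac1K\sum_{k<K}\|\nabla f(\bar x^k)\|^2\ge c$ for every $K\ge K_0$.*
2. *$R_k\ge c$ and $\max_i\|\nabla f(x_i^k)\|\ge c$ in every reconnection round $k\ge K_0$.*

Together with Theorem 1, this answers the question of Section 1.

**Corollary 2.** *Suppose $-1$ is not an eigenvalue of $W$. For RDSGD with exact gradients, the following are equivalent:*

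1. *$\mathcal G$ has an odd cycle.*
2. *There is $\varepsilon_0>0$ such that $R_k\to0$ whenever Assumptions 1 and 2 hold and $\gamma L\le\varepsilon_0$.*

Tuning the learning rate to the horizon does not help.

**Corollary 3.** *In the setting of Theorem 3, let $K\ge C$ and $\tau\ge C\log K$. For every $\gamma\le c$, some instance with the same absolute bounds and outages of at most $\tau$ rounds has*

$$\frac1K\sum_{k<K}\|\nabla f(\bar x^k)\|^2\ge\frac c{\log^2K}.$$

For $\tau=\Theta(\log K)$, Corollary 1 of [1] states a rate of $O(1/\sqrt{nK})$. That rate therefore does not transfer from the recursion analyzed there to the algorithm that averages stored models.

### 6.3. Analysis of the oscillation

**Proof of Theorem 3.** *The objectives.* Define a double well $\phi$ by $\phi(0)=0$ and

$$\phi'(p)=-\operatorname{sign}(p)\operatorname{dist}\big(p,\{-\sqrt2,0,1\}\big)\quad\text{on }[-\sqrt2,1],$$

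with $\phi'=0$ elsewhere. Fix a smooth even function $\chi$ with $\chi(0)=1$ that vanishes outside $(-1,1)$. Let $\xi_i=1/|\mathcal U|$ on $\mathcal U$ and $\xi_i=-1/|\mathcal U^c|$ on $\mathcal U^c$. Set

$$f_i(p,q)=\phi(p)+\phi(q+\tfrac12)-\xi_i\gamma^2\sin(p)\,\chi(2q/\gamma).$$

These functions satisfy the stated bounds, and $f(p,q)=\phi(p)+\phi(q+\frac12)$.

Reconnect in round $0$, so that $\hat x_i^0=y_i^0=(\xi_i\gamma^3,\gamma/2)$. All later second coordinates are at least $\gamma/2$, so the last term of $f_i$ never acts again. From now on we consider first coordinates. They obey

$$y^{k+1}=\psi(W_0y^k+W_1\hat x^k),\qquad \psi(p)=p-\gamma\phi'(p),$$

with $\psi$ applied entrywise. The map $\psi$ has slopes in $[1-\gamma,1+\gamma]$ and preserves $[-\sqrt2,1]$.

Let $\kappa=\|W_0\|$. Connectivity and $W_0\ne0$ give $0<\kappa<1$. Take $\gamma$ small enough that $(1+\gamma)\kappa\le(1+\kappa)/2$, and put $\epsilon_\ell=3\sqrt n\,((1+\gamma)\kappa)^\ell$.

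Choose $\omega\in(0,\frac14)$ such that both numbers

$$\frac{|\mathcal U|-\sqrt2\,|\mathcal U^c|}n,\qquad\frac{|\mathcal U^c|-\sqrt2\,|\mathcal U|}n\tag{13}$$

are at distance at least $3\omega$ from $\{-\sqrt2,0,1\}$. This is possible because $\sqrt2$ is irrational.

*One exchange.* Suppose that one side publishes values at least $m\in(0,1]$ and the other publishes values at most $-m'<0$. Consider the side that now reads the positive values. Had its own values started at $m$, they would be at least $\psi(m)\ge m$ after every round. Its actual starting values differ from $m$ by at most $3$, and after $\ell$ rounds the effect of this difference is at most $\epsilon_\ell$. The same reasoning applies to the other side. So after $\ell$ rounds the sides have exchanged roles, with bounds

$$m+\gamma\min(m,1-m)-\epsilon_\ell,\qquad m'+\gamma\min(m',\sqrt2-m')-\epsilon_\ell.\tag{14}$$

*Separation.* Initially we may take $m=m'=\gamma^3/n\le\omega$. Reconnect every $\ell$ rounds, with $\ell$ the least integer such that $\epsilon_\ell\le\gamma^4/(2n)$. By (14), each bound grows by a factor of at least $1+\gamma\omega/3$ per period until it is within $\omega$ of its well. It then stays within $\omega$ as long as $\epsilon_\ell\le\gamma\omega$. This phase takes $O(\gamma^{-1}\log^2(1/\gamma))$ rounds.

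*Permanent oscillation.* Afterwards, use the least period $\ell$ with $\epsilon_\ell\le\gamma\omega$, so that $\ell=\Theta(\log(1/\gamma))$. After $j$ rounds of a period, each $y_i$ is within $\omega+\epsilon_j$ of its new well, and $|x_i-y_i|\le\gamma$. In all but $O(1)$ rounds of the period, $\bar x$ is therefore within $2\omega$ of one of the numbers (13), and $|\phi'(\bar x)|\ge\omega$. This proves part 1.

At a reconnection, $\sum_{i\in\mathcal U}(y-Wy)_i=\sum_{i\in\mathcal U,\,j\notin\mathcal U}W_{ij}(y_i-y_j)$. These differences have one sign and exceed $1$ in absolute value. Since $|x_i-y_i|\le\gamma$, we get $R_k\ge c$.

*The local models.* Let $d\in[0,\omega]^n$ list the distances of the published values from their wells. Let $z^j$ list the distances of $y$ from the new wells $j$ rounds later. Then, entrywise,

$$z^0\ge2\cdot\mathbf 1,\qquad z^{j+1}\ge(1-\gamma)(W_0z^j+W_1d).$$

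The affine map on the right has a fixed point $z^*\in[0,1]^n$. So the next vector of distances satisfies

$$d^{\rm new}=z^\ell\ge z^*+(1-\gamma)^\ell W_0^\ell\mathbf 1 .$$

Put $\pi=W_1\mathbf 1=(I-W_0)\mathbf 1$ and $\mu=\pi^\top d=\|W_1d\|_1$. The fixed-point equation gives

$$\pi^\top z^*=\mu-\gamma\,\mathbf 1^\top\big(I-(1-\gamma)W_0\big)^{-1}W_1d\ge\Big(1-\frac{\gamma\sqrt n}{1-\kappa}\Big)\mu .$$

Comparing $\mathbf 1$ with a nonnegative Perron vector of $W_0$ whose largest entry is $1$ gives $\pi^\top W_0^\ell\mathbf 1\ge(1-\kappa)\kappa^\ell$. Minimality of $\ell$ gives

$$((1-\gamma)\kappa)^\ell\ge(1-2\gamma\ell)\frac{\kappa\gamma\omega}{3\sqrt n}.$$

For small $\gamma$ we conclude that $\mu^{\rm new}\ge(1-C_1\gamma)\mu+c_1\gamma$, with $c_1,C_1>0$ independent of $\gamma$. After $O(1/\gamma)$ further periods, $\mu\ge c_1/(2C_1)$ forever. Some worker then has $|\phi'(y_i)|=d_i\ge\mu/n$, and so $|\phi'(x_i)|\ge\mu/n-\gamma\ge c$. □

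**Proof of Corollary 3.** If $\gamma K\ge C\log^2K$, then $\gamma\ge1/K$ and Theorem 3 applies. Otherwise take all $f_i$ equal to the function $f$ above, with no outages. Then $\|\nabla f(\bar x^k)\|=\frac12(1-\gamma)^k$. The average of its square is at least a constant times $\min\{1,1/(\gamma K)\}$, which is at least $c/\log^2K$. □

## 7. Conclusion

When offline workers stop sending but keep receiving, one odd cycle lets RDSGD tolerate outages of any length on non-convex problems. Bipartite networks can fail under logarithmically short outages, and a change at one worker repairs them. The assumption that offline workers keep receiving cannot be dropped, by Theorem 3.

Our dependence on $n$, $H$, $1/\alpha$ and $1/\beta$ is polynomial but large, and we do not claim that it is sharp. It remains open whether the threshold (2) can be made independent of $n$ and $H$.
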